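# A Theory of Feature Anchoring in Sparse Dictionary Learning: Propagation and a Tight Quality–Compute Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse dictionary learning (SDL) extracts superposed features from neural representations. Tang et al. (2025) proposed *feature anchoring*, which gives the learner a few known concept directions, and observed that it helps recover other features. They left open how many anchors are needed, how accurate they must be, and which features benefit. We answer these questions for a random dictionary of polynomially many features in dimension $d$, with nearly linear sparsity $k$ and a bounded-degree co-occurrence structure that is known only up to a reweighting of the inputs. One accurate anchor recovers its entire connected component of the co-occurrence graph in polynomial time. A noisy anchor with cosine $\delta$ does so in time $d^{O(1+r)}$, where $r=k\log d/(d\delta^2)$. Statistical-query lower bounds show that both statements are tight. Anchors do not unlock other components, and cost $d^{\Omega(r)}$ is necessary, for $r$ from a constant up to $\log d/\log(d/k)$. Hence at $k=d/\mathrm{polylog}\,d$, an anchor gives polynomial-cost recovery exactly when its cosine is $\Omega(\sqrt{k\log d/d})$. The features are identifiable without anchors, so the benefit of anchoring is computational.

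## 1 Introduction

Neural networks appear to store many more concepts than they have dimensions, each as a linear direction (Elhage et al., 2022). Sparse autoencoders and other SDL methods search for these directions without supervision (Bricken et al., 2023). In practice a few directions are known approximately in advance, from probes or class means. Tang et al. (2025) proposed tying some learned features to such *anchors*. They report better recovery of the unanchored features and attribute it to restored identifiability, but prove no theorem about anchoring.

It is not obvious why an anchor should help. In a random dictionary, one direction says nothing about any other. Any benefit must come through the data, where each feature is rare and is buried under interference from the others. Existing recovery theory treats learners that start from nothing, or that refine an estimate of the atom being sought (Appendix B). It does not say what one feature reveals about the rest.

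We show that an anchor selects a subpopulation in which a few features are common. Those features can be separated from the interference and then used as new anchors. We determine how far this process reaches and how weak the first anchor can be.

The contributions are:

- **Propagation.** One anchor of constant cosine recovers its whole co-occurrence component in polynomial time, with no accumulation of error (Theorem 3.1).
- **Identifiability.** With unlimited computation, polynomially many samples determine all features without anchors (Theorem 3.2).
- **Weak anchors.** A noisy anchor of cosine $\sqrt{k\log d/(rd)}$ suffices at cost $d^{O(r)}$ (Theorem 3.3).
- **Optimality.** Every statistical-query learner needs cost $d^{\Omega(r)}$ on components whose anchors are this weak, even if it is given every other feature exactly (Theorem 3.4).

To our knowledge, this is the first characterization of the computational value of partial supervision in dictionary learning.

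## 2 Preliminaries

### 2.1 Representations with Co-occurring Features

Fix $\alpha>2$ and an integer $B\ge2$. Constants $c,C>0$ depend only on $(\alpha,B)$ and may change between occurrences. The constant $C_0\ge100$ is sufficiently large in terms of $(\alpha,B)$. All limits are as $d\to\infty$.

**Assumption 2.1 (Dimensions).** There are $n=\lceil d^\alpha\rceil$ features in dimension $d$. With $L=\log d$, the sparsity parameter $k$ satisfies
$$L^{C_0}\le d/k\le d^{1/C_0}.$$

We write
$$p=\frac kn,\qquad \beta=\sqrt{\frac kd},\qquad \Lambda=\frac{\log d}{\log(d/k)}.$$
Here $p$ is the feature frequency and $\beta$ is the size of the interference along one direction. Note that $C_0\le\Lambda\le L/\log L$ and $\beta^{-2\Lambda}=d$.

**Definition 2.2 (Motifs and Co-occurrence Graph).** A *motif system* is a family of nonempty subsets of $[n]$ that contains all singletons. Each motif has at most $B$ features, and each feature lies in at most $B$ motifs.

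Each motif $e$ has an independent random vector $v_e\in\mathbb R^n$. With probability $p_e\in[p,Bp]$ the motif *fires*, and then $v_e$ has support $e$ and entries in $[1,B]$, with an arbitrary joint law. Otherwise $v_e=0$.

The *co-occurrence graph* joins two features when they share a motif. A *component* is a connected component of this graph.

**Assumption 2.3 (Representation).** The motif system is fixed, and $W\in\mathbb R^{d\times n}$ has independent columns $w_i\sim N(0,I/d)$. The features and the observed representation are
$$x=\sum_e v_e,\qquad y=Wx+g/d.$$
Under the *base law* $\nu$, the motifs follow Definition 2.2 and $g\sim N(0,I)$ is independent. The actual law $Q$ of $((v_e),g)$ satisfies
$$1-\eta\le \frac{dQ}{d\nu}\le1+\eta$$
for some *distortion* $\eta\le1/2$. It may depend on $W$ and on the anchors.

Normalizing the columns only rescales activations by $1+o(1)$. So the representation assumptions of Tang et al. hold, up to a noise term of norm about $d^{-1/2}$. Singleton motifs with $\eta=0$ give independent features, as in their Linear Representation Bench. The distortion expresses that no independence assumption holds exactly.

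### 2.2 Anchors

**Definition 2.4 (Noisy Anchor).** An *anchor of quality $\delta_i\in(0,1]$* for feature $i$ is
$$u_i=\delta_iw_i+\sqrt{1-\delta_i^2}\,\zeta_i,$$
where the $\zeta_i\sim N(0,I/d)$ are independent. The learner receives $u_i$ and $\delta_i$. Each feature has at most one anchor, and we set $\delta_i=0$ if it has none.

The cosine between $u_i$ and $w_i$ is $\delta_i+O(L/\sqrt d)$. We parametrize quality by
$$\delta(r)=\sqrt{\frac{k\log d}{r\,d}}=\beta\sqrt{L/r}.$$

### 2.3 Learners

**Definition 2.5 (Statistical Queries; Kearns, 1998).** A *statistical-query (SQ) learner* adaptively submits functions $\phi:\mathbb R^d\to[-1,1]$. An oracle returns $\mathbb E_Q\phi(y)$ up to an additive *tolerance* $\tau$.

This model covers gradient training of any SDL objective, with or without an anchoring penalty, when clipped population gradients are available up to error $\tau$. A learner with $N$ queries can be simulated from $\mathrm{poly}(N,1/\tau)$ samples.

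A list of unit vectors *recovers* feature $i$ if one of them has inner product above $0.95$ with $w_i$. This is the evaluation threshold of Tang et al.

## 3 Theoretical Results

Section 3.1 shows that anchors propagate, and Section 3.2 shows that identifiability does not need them. Sections 3.3 and 3.4 give matching bounds for weak anchors, which Section 3.5 combines. The algorithms are in Section 4 and the proofs are in Appendix E.

Theorems 3.1–3.3 hold with probability $1-o(1)$ over the dictionary and anchors, simultaneously for every $Q$ in Assumption 2.3.

### 3.1 One Anchor Recovers Its Component

Set $\delta_0=1/(2B^3)$, $D=256B^{12}$, and $\epsilon=\beta^{1/(2D)}=o(1)$.

**Theorem 3.1 (Anchor Propagation).** Given any list of at most $n$ unit vectors, called *seeds*, the procedure Propagate uses $O(nd^2)$ queries of tolerance $n^{-2}$ and $\mathrm{poly}(n)$ time. It outputs unit vectors such that:

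1. Each output is within $5\epsilon$ of a different column of $W$.
2. If $\langle u,w_i\rangle\ge\delta_0$ for some seed $u$, then every feature in the component of $i$ is recovered.

The seeds may be adversarial, and wrong seeds create no false features. The algorithm does not know the graph. For the motifs $\{i\}$ and $\{i,i+1\}$, one anchor recovers all $n$ features along a path, with the same error bound at both ends.

### 3.2 Identifiability Does Not Require Anchors

**Theorem 3.2 (Realizability and Identifiability).**

1. The sparse autoencoder with $W_E=W^\top$, $W_D=W$, and JumpReLU threshold $1/2$ has reconstruction loss $o(\mathbb E_Q\|y\|^2)$. Its active latents are exactly the active features, except with probability $e^{-cL^2}$.
2. An estimator with unlimited computation and no anchors recovers all features from $\mathrm{poly}(n)$ samples, with probability $1-o(1)$.

The lower bound below therefore reflects neither a weak architecture nor an ambiguous dictionary.

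### 3.3 Weak Anchors Can Be Traded for Computation

**Theorem 3.3 (Recovery from Weak Anchors).** Let $1\le r\le\Lambda$. There is a learner with $O(nd^2)$ queries of tolerance $d^{-Cr}$ that recovers every component containing an anchor of quality at least $\delta(r)$. It can be run from samples in time $d^{O(r)}$.

Since $\delta(1)=o(1)$, an anchor that is almost orthogonal to its feature can still give polynomial-time recovery.

### 3.4 Neither the Reach nor the Cost Can Be Improved

**Theorem 3.4 (Lower Bound with Anchors).** Let $C_0\le r\le\Lambda$ and fix any motif system. Let $R$ be a union of components with $|R|\ge n/B$. Suppose that $R$ has at most $d^{1/4}$ anchors, each of quality at most $\delta(r)$. Then there are a law $Q$ of distortion $d^{-c}$ and a valid oracle with the following property.

Consider any learner that knows the motif system, all anchors, and every column $w_i$ with $i\notin R$. Suppose it makes at most $d^{cr}$ queries of tolerance $d^{-cr}$ and outputs at most $d^{\log d}$ unit vectors. With probability $1-o(1)$:

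1. Every output $\hat w$ satisfies $|\langle\hat w,w_i\rangle|\le2\delta_i+d^{-1/3}$ for all $i\in R$.
2. If $R=[n]$, every autoencoder with these decoder columns and at most $d/L^3$ active latents per input has loss at least $(1-o(1))\mathbb E_Q\|y\|^2$, whatever its encoder.

The learner cannot substantially improve the anchors it was given. Yet $Q$ changes the probability of every event by only a factor $1\pm d^{-c}$, and Theorems 3.1 and 3.2 still apply to it.

### 3.5 The Quality–Compute Law

Define the *query complexity* as the least $N$ such that some learner, using $N$ queries of tolerance $1/N$, outputs $n$ vectors that recover all features. It must succeed with probability at least $1/2$ against every choice of $Q$ and oracle.

**Corollary 3.5.** Suppose the graph is connected and there is one anchor, of quality $\delta$. Put $r=k\log d/(d\delta^2)$.

1. For $C_0\le r\le\Lambda$, the query complexity is $d^{\Theta(r)}$.
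2. If $d/k=d^{o(1)}$, the query complexity is polynomial if and only if
$$\delta=\Omega\Big(\sqrt{k\log d/d}\Big).$$

*Proof.* Part 1 combines Theorems 3.3 and 3.4. In part 2 we have $\Lambda\to\infty$. If $r$ is bounded, apply Theorem 3.3 with $\max(r,1)$. Otherwise apply Theorem 3.4 with $\min(r,\Lambda)$ along a subsequence on which $r\to\infty$. ∎

The number of anchors is thus a poor measure of supervision. Take $k=d/\mathrm{polylog}\,d$. On a connected graph, one good anchor lowers the cost from $d^{\Omega(\log d/\log\log d)}$ to polynomial. On a graph without edges, knowing 99% of the features exactly leaves that lower bound in force for the rest.

## 4 Method

The learner knows only $d,n,k,B$ and the anchors.

### 4.1 Sharpening a Weak Anchor

**Sharpen$(u,\delta)$.** Set $\gamma=4\log n/\delta$. Estimate $\mathbb E_Q[y\,e^{\gamma\langle u,y\rangle}]$ and normalize it.

This is a soft version of the subpopulation means of Tang et al., with the anchor replacing a class label.

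### 4.2 Expanding an Anchor

**Expand$(u)$**, for a unit vector $u$:

1. Select the subpopulation $T=\{y:\langle u,y\rangle\ge\delta_0/2,\ \|y\|^2\le d\}$.
2. Form a symmetric estimate $\hat\Sigma$ of $\mathbb E_Q[yy^\top\mathbf 1_T]$. Let $\Pi$ project onto the span $V$ of its top $D$ eigenvectors.
3. Partition the ball of radius $B^2+1$ in $V$ into $N_0\le C\epsilon^{-D}=C\beta^{-1/2}$ cells of diameter at most $\epsilon$.
4. For each cell, estimate $Q(y\in T,\ \Pi y\in\text{cell})$. If the estimate is at least $p/(8N_0)$, report one point of the cell.

### 4.3 Propagating through the Graph

**Propagate(seeds):**

1. Run Expand on each seed.
2. Store a reported point $\hat z$ if it is farther than $1/2$ from all stored points. For each stored point, run Expand on $\hat z/\|\hat z\|$ and treat its reports in the same way.
3. Say that two stored points *meet* if their inner product is at least $1/2$. Call a point *pure* if all stored points that meet it also meet each other.
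4. Output a maximal set of pure points, no two of which meet, after normalizing them.

## 5 Conclusion

In this model the data determine the features, and anchors determine what it costs to find them. An anchor unlocks its co-occurrence component, at a cost whose exponent is proportional to $k\log d/(d\delta^2)$. The results suggest spreading anchors across groups of concepts that rarely occur together, and reusing each recovered feature as a new anchor.

## References

- S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT, 2014.
- S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.
- K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- P. Awasthi, A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. FOCS, 2018.
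- B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89, 1992.
- T. Bricken et al. Towards monosemanticity. Transformer Circuits, 2023.
- A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka. Iterative atom refinement. arXiv:2609.23812, 2026.
- I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS, 2023a.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- I. Diakonikolas, D. Kane, Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. NeurIPS, 2023b.
- N. Elhage et al. Toy models of superposition. Transformer Circuits, 2022.
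- C. Garfinkle, C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997, 2016.
- C. Hillar, F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory* 61, 2015.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM* 45, 1998.
- F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X* 2, 2012.
- W. Nelson, T. Karaletsos, F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.
- A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. ALT, 2023.
- K. Peng, J. Kleinberg, N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
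- Y. Tang et al. A unified theory of sparse dictionary learning in mechanistic interpretability: Piecewise biconvexity and spurious minima. arXiv:2512.05534, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Yartseva, M. Grossglauser. On the performance of percolation graph matching. COSN, 2013.

## A Notations

| Notation | Description |
|---|---|
| $d,\ n,\ k$ | Dimension, number of features, sparsity |
| $L,\ p,\ \beta,\ \Lambda$ | $\log d,\ \ k/n,\ \ \sqrt{k/d},\ \ \log d/\log(d/k)$ |
| $\nu,\ Q,\ \eta$ | Base law, actual law, distortion |
| $\delta(r)$ | Anchor quality $\beta\sqrt{L/r}$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_q$ | Euclidean or operator norm, $L^q$ norm |

## B Related Works

**Identifiability.** Hillar and Sommer (2015) and Garfinkle and Hillar (2016) prove uniqueness of sparse dictionaries. Nelson et al. (2026) and Peng et al. (2026) give identifiability and recovery results for sparse autoencoders. These results do not address the cost of finding the dictionary.

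**Dictionary learning algorithms.** Correlating pairs of samples works up to sparsity about $\sqrt d$ (Arora et al., 2014). Barak et al. (2015) and Novikov and White (2023) reach nearly linear sparsity for much less overcomplete dictionaries. Arora et al. (2015) and Christie et al. (2026) analyze iterative refinement of atom estimates. Our Expand step is closest to the weighted covariance method of Novikov and White, and to the single-column test of Awasthi and Vijayaraghavan (2018), who also study adversarial supports. Growth from a small seed is known in graph matching (Yartseva and Grossglauser, 2013) and compressed sensing (Krzakala et al., 2012).

**Lower bounds.** Hiding a moment-matched distribution by a random rotation is the method of Diakonikolas et al. (2017, 2023a). Diakonikolas et al. (2023b) use spherical designs for SQ lower bounds. Anchors break the rotational symmetry and let the learner select very rare subpopulations. Our main technical step is to match moments *conditionally on the anchor readings*, down to subpopulations of mass $d^{-\Theta(r)}$, using only a vanishing reweighting.

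## C Limitations

- **Learners.** The lower bound concerns SQ learners. It does not cover procedures that use individual samples directly, such as neuron resampling. The upper bounds concern the method of Section 4, not gradient descent on the anchoring penalty.
- **Hard instances.** The lower bound needs positive distortion. When $R$ contains weak anchors, the reweighting depends on them.
- **Model.** Features have comparable frequencies and sometimes occur without their neighbors. This excludes strict hierarchies.
- **Scale.** The results are asymptotic, have large constants, and require more than $d^2$ features. We report no experiments.

## D Future Works

Natural next questions are the cost of crossing a rare co-occurrence edge, the value of having a very weak anchor for every feature, and hardness beyond the SQ model.

## E Proofs of the Theorems

### E.1 Properties of the Dictionary

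With probability $1-o(1)$:

- **(W1)** $|\langle w_i,w_j\rangle-\mathbf 1_{i=j}|\le L/\sqrt d$ for all $i,j$.
- **(W2)** $\|W\|^2\le2n/d$, and every submatrix with at most $d/L^2$ columns has norm at most $2$.
- **(W3)** $\|\mathbb E_\nu y\|\le\beta$.

The first two follow from standard Gaussian tail bounds and a union bound (Vershynin, 2018). The third follows from Markov's inequality, since $\mathbb E_W\|W\mathbb E_\nu x\|^2\le Cnp^2=o(\beta^2)$. Sections E.2–E.4 assume these properties.

For every unit vector $a$, (W2) gives
$$\sum_e\mathbb E_\nu\langle a,Wv_e\rangle^2\le Cp\|W^\top a\|^2\le C\beta^2.\tag{1}$$
Hence, if $H$ is a set of at most $L^5$ motifs and $\xi=y-\sum_{e\in H}Wv_e$, then
$$\|\mathbb E_\nu\xi\|\le2\beta,\qquad \mathbb E_\nu\xi\xi^\top\preceq C\beta^2I.\tag{2}$$
Also $ck\le\mathbb E_Q\|y\|^2\le Ck$, where the lower bound comes from the variances of the singleton motifs. By Chernoff's bound and (W2), at most $Ck$ motifs fire and $\|y\|^2\le Ck$, except with probability $e^{-ck}$.

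A *motif vector of type $e$* is a vector $Wv$, where $v$ has support $e$ and entries in $[1,B]$. By (W1):

- Its norm is at most $B^2$.
- Two motif vectors have inner product at least $1-o(1)$ if their types intersect, and $o(1)$ otherwise.
- Motif vectors of different types are at distance at least $1-o(1)$.

### E.2 Proof of Theorem 3.1

Steps 1–3 analyze Expand$(u)$ for an arbitrary unit vector $u$.

**Step 1: A selected input contains one relevant motif.**

Let $H$ be the set of motifs that contain a feature with $|\langle u,w_i\rangle|\ge L^{-2}$. Define $H_1\subseteq H$ in the same way with threshold $\delta_0/(4B^2)$. By (W2), at most $4/s^2$ features have $|\langle u,w_i\rangle|\ge s$, for any $s\ge L^{-2}$. So $|H|\le4BL^4$, and the motifs of $H_1$ involve at most $D$ features. Let $V_1$ be the span of their columns.

Write $y=z+\xi$ with $z=\sum_{e\in H}Wv_e$. Let $\Omega$ be the event that at most one motif of $H$ fires, $|\langle u,\xi\rangle|\le\delta_0/4$, and $\|y\|^2\le d$.

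Each motif contributes at most $B^2/L^2$ to $\langle u,\xi\rangle$. Bernstein's inequality and (2) therefore give
$$Q(\Omega^c)\le CL^8p^2+e^{-cL^2}\le\beta^2p/d,\tag{3}$$
where the last step uses $dp=\beta^2d^2/n$ and $\alpha>2$.

On $T\cap\Omega$ we have $\langle u,z\rangle\ge\delta_0/4$. So exactly one motif of $H$ fires, it lies in $H_1$, and $z\in V_1$ is a motif vector.

**Step 2: Projection removes the interference.**

Under $\nu$, the vector $\xi$ is independent of the motifs in $H_1$. One of these fires with probability at most $Cp$. Since $dQ/d\nu\le3/2$, (2) gives
$$\mathbb E_Q[\xi\xi^\top\mathbf 1_{T\cap\Omega}]\preceq C\beta^2pI.\tag{4}$$

The queries $y_ay_b\mathbf 1_T/d$ estimate $\mathbb E_Q[yy^\top\mathbf 1_T]$ within $d^2/n^2\le\beta^2p$ in operator norm. By (3), $\hat\Sigma$ is thus within $2\beta^2p$ of $\mathbb E_Q[yy^\top\mathbf 1_{T\cap\Omega}]$. By (4), its quadratic form is at most $C\beta^2p$ on unit vectors of $V_1^\perp$. The min–max principle gives $\lambda_{D+1}(\hat\Sigma)\le C\beta^2p$.

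For a unit vector $a\perp V$, writing $z=y-\xi$ now gives
$$\mathbb E_Q[\langle a,z\rangle^2\mathbf 1_{T\cap\Omega}]\le C\beta^2p.$$
On $T\cap\Omega$, both $(I-\Pi)z$ and $\Pi\xi$ lie in fixed subspaces of dimension at most $D$. Summing over orthonormal bases,
$$\mathbb E_Q[\|z-\Pi y\|^2\mathbf 1_{T\cap\Omega}]\le C\beta^2p.$$

Call an input *bad* if it lies outside $\Omega$, or if it lies in $T\cap\Omega$ and $\|z-\Pi y\|>\sqrt\beta$. By Markov's inequality and (3), bad inputs have probability at most $C\beta p=o(p/N_0)$.

**Step 3: Expand is sound and complete.**

A reported cell has probability at least $p/(16N_0)$, so it receives an input that is not bad. Hence every reported point is within $\epsilon+\sqrt\beta\le2\epsilon$ of a motif vector. The type of that vector is unique, and we call it the type of the point.

Suppose every motif vector of type $e$ has inner product at least $\delta_0$ with $u$. Then $e\in H$. With probability at least $p/4$, motif $e$ fires and the input is not bad. Such an input lies in $T$ and has $z=Wv_e$. Some cell receives mass at least $p/(4N_0)$ of these inputs, so Expand reports a point of type $e$.

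**Step 4: Propagation.**

A seed with $\langle u,w_i\rangle\ge\delta_0$ produces a point of type $\{i\}$. If a stored point has type $e$ and $e'$ intersects $e$, the normalized point satisfies the condition of Step 3 for $e'$. A discarded point has the same type as some stored point, since different types are at distance $1-o(1)$.

The stored types are therefore exactly the motifs of a union of components, including every seeded component. Stored points of one type approximate $1/3$-separated coefficient vectors in $[1,B]^e$. So there are $O(1)$ of each type, and $O(n)$ calls to Expand in total.

Two stored points meet exactly when their types intersect. A point of singleton type is therefore pure. A point whose type contains $i\ne j$ is not pure, because stored points of types $\{i\}$ and $\{j\}$ meet it but not each other.

The output thus has one vector for each reached feature $i$. Before normalization it is within $2\epsilon$ of $aw_i$ for some $a\ge1$, so afterwards it is within $5\epsilon$ of $w_i$. ∎

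### E.3 Proof of Theorem 3.2

**Realizability.** Apart from the Gaussian noise, $\langle w_i,y\rangle-x_i$ is a sum of independent motif contributions under $\nu$, each of size at most $CL/\sqrt d$ by (W1). Its mean is $O(\beta)$ and its variance is $O(\beta^2L^2)$. By Bernstein's inequality and a union bound,
$$\|W^\top y-x\|_\infty\le\beta L^2$$
except with probability $e^{-cL^2}$, under $\nu$ and hence under $Q$.

On this event JumpReLU finds the correct support. If also at most $Ck$ motifs fire, (W2) bounds the squared error by $Ck\beta^2L^4+2\|g\|^2/d^2$, which has mean $o(k)$. The error has a polynomially bounded fourth moment, so the exceptional events contribute $o(1)$ by Cauchy–Schwarz.

**Identifiability.** Run Propagate with a $1/2$-net of the sphere as seeds. The net has at most $5^d$ points and seeds every feature. The correctness proof in Section E.2 does not use the number of seeds.

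By Hoeffding's inequality, a fresh batch of $O(dn^4)$ samples answers any $e^{O(d)}$ fixed queries within $n^{-2}$, except with probability $e^{-d}$. One batch answers the matrix queries of all seeds, and a second answers their cell queries. The remaining $O(n)$ calls use two batches each. ∎

### E.4 Proof of Theorem 3.3

With probability $1-o(1)$, every anchor $u=u_i$ of quality $\delta\ge\delta(r)\ge\beta$ satisfies
$$\|u\|\le2,\qquad \langle u,w_i\rangle\in[\delta/2,2\delta],\qquad |\langle u,w_j\rangle|\le L/\sqrt d\quad(j\ne i).$$
By Theorem 3.1, it suffices to show that Sharpen returns a seed for $i$. Note that $\gamma\beta\le C\sqrt{rL}\le CL$.

**Step 1: Tilting leaves the background small.**

For $0\le s\le2\gamma$, let $\nu_s$ be the law proportional to $e^{s\langle u,y\rangle}\nu$. The motifs and the noise remain independent under $\nu_s$. Put $\xi=y-\sum_{e\ni i}Wv_e$.

If $i\notin e$, then $|s\langle u,Wv_e\rangle|\le CL^2/\sqrt k\le1$. The law of $v_e$ thus changes by a bounded factor, and (1) gives $\mathrm{Cov}_{\nu_s}(\xi)\preceq C\beta^2I$. Since $\frac{d}{ds}\mathbb E_{\nu_s}\xi=\mathrm{Cov}_{\nu_s}(\xi)u$, integrating once and twice from (2) gives
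$$\|\mathbb E_{\nu_s}\xi\|\le C\beta(1+\gamma\beta)\le C\beta L,\qquad \log\mathbb E_\nu e^{s\langle u,\xi\rangle}\le CrL.\tag{5}$$

**Step 2: Tilting switches the feature on.**

When $\{i\}$ fires, it multiplies the weight $e^{\gamma\langle u,y\rangle}$ by at least $n^2$. So it fires with probability at least $1-1/n$ under $\nu_\gamma$.

The law $Q_\gamma\propto e^{\gamma\langle u,y\rangle}Q$ has density at most $3$ relative to $\nu_\gamma$. Step 1 and Cauchy–Schwarz give $\|\mathbb E_{Q_\gamma}\xi\|\le C\beta L=o(1)$. Hence
$$\mathbb E_{Q_\gamma}y=W\bar v+o(1),\qquad \bar v_i\ge1-3/n,\qquad \|\bar v\|_1\le B^3.$$
By (W1), this vector has inner product at least $1-o(1)$ with $w_i$ and norm at most $B^3+o(1)$. Its normalization is a seed for $i$, even after a further error $o(1)$.

**Step 3: Query cost.**

Jensen's inequality gives $\mathbb E_Qe^{\gamma\langle u,y\rangle}\ge\frac12e^{-2\gamma\beta}\ge d^{-C}$. The motifs containing $i$ contribute at most $CL$ to the exponent. So Step 1 at $s=2\gamma$ gives
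$$\mathbb E_Q[y_a^2e^{2\gamma\langle u,y\rangle}]\le d^{Cr}$$
for each coordinate $a$.

Clipping $y_ae^{\gamma\langle u,y\rangle}$ at $\pm M$ changes its mean by at most $d^{Cr}/M$. One query of tolerance $M^{-2}$ estimates the clipped mean within $1/M$. Take $M=d^{C'r}$ for a large constant $C'$. Then $d$ queries give the accuracy required in Step 2. ∎

### E.5 Lemmas for the Lower Bound

Let $\mathsf U$ be the uniform law on the unit sphere of $\mathbb R^{d'}$. A law on the sphere is a *$t$-design* if it agrees with $\mathsf U$ on all polynomials of degree at most $t$. We write $Pf=\int f\,dP$.

We use three standard facts. The first two are in Atkinson and Han (2012), and the third follows from Beckner (1992). Here $Z$ ranges over an orthonormal basis of the spherical harmonics of degree $\ell$, which has $N_\ell\le(d')^\ell$ elements.

- **(H1)** $\sum_ZZ(\theta)Z(\theta')=N_\ell G_\ell(\langle\theta,\theta'\rangle)$, where $G_\ell(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,\zeta)^\ell$ and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d'-1}$.
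- **(H2)** For a unit vector $a$ and $\lambda\ge0$, we have $\int Z(\theta)e^{\lambda\langle a,\theta\rangle}d\mathsf U=c_\ell Z(a)$, where
$$c_\ell=\sum_{j\ge0}\frac{\Gamma(d'/2)(\lambda/2)^{\ell+2j}}{j!\,\Gamma(d'/2+\ell+j)}\le\Big(\frac\lambda{d'}\Big)^\ell e^{\lambda^2/(2d')}.$$
- **(H3)** A polynomial $f$ of degree at most $t$ satisfies $\|f\|_q\le(q-1)^{t/2}\|f\|_2$ under $\mathsf U$, for $q\ge2$.

**Lemma E.1 (Repairing an Approximate Design).** Suppose $|Pf-\mathsf Uf|\le\varepsilon\|f\|_2$ for all polynomials of degree at most $4t$, where $\varepsilon\le49^{-t}$. Let $8\cdot3^t\varepsilon\le\eta\le1$. Then some $t$-design has density in $[1-\eta,1+\eta]$ relative to $P$. It can be chosen measurably in $P$ and equivariantly under rotations.

*Proof.* Let $f$ have degree at most $t$ and $\|f\|_2=1$. By (H3),
$$Pf^2\ge1-3^t\varepsilon\ge\tfrac12,\qquad Pf^4\le9^t+49^t\varepsilon\le2\cdot9^t.$$
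Hölder's inequality gives $P|f|\ge(Pf^2)^{3/2}(Pf^4)^{-1/2}\ge3^{-t}/4$. So $|Pf-\mathsf Uf|\le\frac\eta2P|f|$.

On polynomial functions of degree at most $t$, the functional
$$f\mapsto\eta P(\log\cosh f)+Pf-\mathsf Uf$$
is therefore coercive and strictly convex. At its minimizer $f_*$, the first-order condition says that $(1+\eta\tanh f_*)P$ is a $t$-design. The minimizer is unique, so it is equivariant and continuous in $P$. ∎

**Lemma E.2 (Rotated Designs Look Uniform).** Let $P$ be a $t$-design with $t$ even, let $O$ be a Haar orthogonal matrix, and let $|\phi|\le1$. Then
$$\mathbb E_O\Big(\int\phi(O\theta)\,dP-\mathsf U\phi\Big)^2\le(2t/d')^{t/2}.$$

*Proof.* Let $\phi_\ell$ be the harmonic components of $\phi$, and let $s=\langle\theta,\theta'\rangle$ for independent $\theta,\theta'\sim P$. By Schur orthogonality and (H1), the left side equals
$$\sum_{\ell\ge1}\|\phi_\ell\|_2^2\,\mathbb EG_\ell(s).$$
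The terms with $\ell\le t$ vanish. The complex number in (H1) has modulus at most one, so for $\ell>t$,
$$|G_\ell(s)|\le\mathbb E_\zeta(s^2+\zeta^2)^{t/2}\le2^{t/2-1}(s^t+\mathbb E\zeta^t).$$
By the design property, $\mathbb Es^t$ equals its value under $\mathsf U$. Both it and $\mathbb E\zeta^t$ are at most $(t/d')^{t/2}$. ∎

**Lemma E.3 (Moments of a Hoeffding Decomposition).** Let $F$ be a bounded vector-valued function of independent variables $(w_i)$. Put $F_S=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\mathbb E[F\mid w_I]$. For $q\ge2$,
$$\|F-\mathbb EF\|_q^2\le\sum_{S\ne\emptyset}q^{|S|}\|F_S\|_q^2.$$

*Proof.* If $\mathbb E[X'\mid X]=0$, then
$$\|X+X'\|_q^2\le\|X\|_q^2+(q-1)\|X'\|_q^2.$$
This is the usual smoothness inequality (see Pinelis, 1994). Indeed, $s\mapsto\|X+sX'\|_q^2$ has derivative zero at $0$, and its second derivative is at most $2(q-1)\|X'\|_q^2$ by Hölder's inequality.

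Split $\sum_{S\ne\emptyset}F_S$ according to whether $S$ contains the first index, and apply this inequality. Repeat on each part for every remaining index. ∎

### E.6 Proof of Theorem 3.4

We show that, given the anchor readings and the radius, the remaining direction of an input is nearly a design. We then repair it to an exact design and rotate it.

Put $\kappa=\min(\alpha-2,1)$, so that $kp\le d^{-\kappa}$. Let $c_1>0$ be a small constant, chosen in Step 4. Let $t$ be the largest even integer at most $c_1r$. Taking $C_0\ge4/c_1$ ensures $t\ge\max(2,c_1r/2)$. Since $t\le\Lambda=o(L)$, we have $C^t=d^{o(1)}$. The constants $C$ below do not depend on $c_1$ or $C_0$. Recall that $k\ge d^{0.99}$.

**Step 1: Labels and directions.**

Through Step 5, we restrict $x$ and $W$ to the features in $R$ and set $Y=Wx+g/d$. The features outside $R$ are independent of these under $\nu$.

Condition on the $m\le d^{1/4}$ anchors in $R$. With probability $1-o(1)$, the matrix with these columns has norm at most $2$, and we assume this. Let $\mathcal A$ be their span and put $d'=d-m$. Conditionally, the columns are independent with
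$$w_i\sim N\big(\delta_iu_i,(1-\delta_i^2)I/d\big).$$
Their law is invariant under orthogonal maps that fix $\mathcal A$ pointwise. We do not condition on (W1)–(W3).

Write $Y=z+\varrho\theta$, where $z\in\mathcal A$, $\varrho>0$, and $\theta$ is a unit vector in $\mathcal A^\perp$. Call $J=(z,\varrho)$ the *label*. Let $\Phi(\theta)$ list orthonormal harmonics of degrees $0,\dots,4t$, with the constant $1$ as coordinate zero. By (H1), $\|\Phi(\theta)\|\le2d^{2t}$.

For $Y\sim N(b,s^2I)$, let $\pi_{b,s}(J)$ be the Lebesgue density of the label, and put
$$K_{b,s}(J)=\pi_{b,s}(J)\,\mathbb E[\Phi(\theta)\mid J].$$
Both quantities are linear in the density of $Y$.

Given $x$, and averaging over $W$ and $g$, we have $Y\sim N(b_x,s_x^2I)$, where
$$b_x=\sum_ix_i\delta_iu_i\in\mathcal A,\qquad s_x^2=d^{-2}+\frac1d\sum_i(1-\delta_i^2)x_i^2.$$
Put $\pi_x=\pi_{b_x,s_x}$ and $\bar\pi=\mathbb E_x\pi_x$.

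**Step 2: Typical pairs.**

Call $(x,J)$ *typical* if:

- **(T1)** $c\beta\le s_x\le C\beta$.
- **(T2)** $|\varrho^2/(d's_x^2)-1|\le d^{-0.4}$ and $\|z-b_x\|^2\le\sqrt d\,s_x^2$.
- **(T3)** $|\langle z-b_x,u_i\rangle|\le8s_x\sqrt{tL}$ for every anchor in $R$.
- **(T4)** $\bar\pi(J)\ge d^{-2d^{1/4}}$.

Let $\mathcal T$ be this event. Since $|R|\ge n/B$, Chernoff's bound shows that (T1) fails with probability at most $e^{-ck}$. Gaussian tail bounds give $e^{-cd^{0.2}}$ for (T2) and $2md^{-8t}$ for (T3). Labels allowed by (T1) and (T2) lie in a box of volume $d^{m+1}$, so (T4) removes mass at most $d^{m+1-2d^{1/4}}$. Thus
$$\Pr(\mathcal T^c)\le d^{-6t}.\tag{6}$$

Fix a label $J$ and define
$$F(W)=\frac{\mathbb E_x\big[\mathbf 1\{(x,J)\text{ typical}\}\,K_{Wx,1/d}(J)\big]}{\bar\pi(J)}.$$
Let $F^{(0)}$ be its coordinate zero. Then $F/F^{(0)}$ is the mean of $\Phi(\theta)$ given $W$, $J$, and $\mathcal T$. Rotational invariance gives
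$$\mathbb E_WF=\big(\Pr(\mathcal T\mid J),0,\dots,0\big).\tag{7}$$

**Step 3: The influence of a set of columns.**

We claim that for every $S\subseteq R$ of size $j\ge1$,
$$\|F_S\|_L\le(C\sqrt j/\beta)^{4t}\,d^{C\sqrt{c_1}\,j}\,\nu(S\subseteq\operatorname{supp}x),\tag{8}$$
where $\|\cdot\|_L$ is the $L^q$ norm over $W$ with $q=L$.

The vector $K_{Wx,1/d}$ depends only on the columns in the support of $x$. So only those $x$ with $S\subseteq\operatorname{supp}x$ contribute to $F_S$. Fix such an $x$ with $(x,J)$ typical, and fix $I\subseteq S$. Gaussian convolution gives
$$\mathbb E[K_{Wx,1/d}\mid w_I]=K_{b,s},$$
where
$$b=b_x+\sum_{i\in I}x_i(w_i-\delta_iu_i),\qquad s^2=s_x^2-\frac1d\sum_{i\in I}(1-\delta_i^2)x_i^2.$$

*Large sets.* Suppose $j>d^{0.3}$. A noncentral chi variable is a mixture of chi variables, so its density is at most $1$. Since $s\ge1/d$, it follows that $\pi_{b,s}\le d^{m+1}$. By (T4),
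$$\|K_{b,s}\|/\bar\pi\le2d^{2t+m+1+2d^{1/4}}\le2^j.$$
Summing over the $2^j$ sets $I$ proves (8).

*A comparison formula.* From now on $j\le d^{0.3}$. Let $h\in\mathcal A$ and $\tilde s^2=(1-\vartheta)s_x^2$, with $0\le\vartheta\le Cj/k$. The formula for the Gaussian density gives
$$\log\frac{\pi_{b_x+h,\tilde s}}{\pi_x}=-\frac d2\log(1-\vartheta)-\frac{\vartheta}{1-\vartheta}\,\frac{\|z-b_x\|^2+\varrho^2}{2s_x^2}+\frac{2\langle z-b_x,h\rangle-\|h\|^2}{2\tilde s^2}.\tag{9}$$
By (T2), the first two terms sum to $O(d\vartheta^2+d^{0.6}\vartheta)=o(1)$.

*Revealing the columns in $I$.* Split $b-b_x=h+b^\perp$, with $h\in\mathcal A$ and $b^\perp\in\mathcal A^\perp$. These are independent centered isotropic Gaussians, with variance at most $Cj/d$ per coordinate. The density of $N(b,s^2I)$ is that of $N(b_x+h,s^2I)$ multiplied by
$$\exp\Big(\frac{\varrho\langle\theta,b^\perp\rangle}{s^2}-\frac{\|b^\perp\|^2}{2s^2}\Big).$$

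Put $\chi=\|b^\perp\|/s$ and apply (H1) and (H2) with $\lambda=\varrho\chi/s$. By (T2), $\lambda^2/d'\le(1+2d^{-0.4})\chi^2$. Therefore
$$\|K_{b,s}\|\le\pi_{b_x+h,s}\,(1+2\chi)^{4t}\exp(d^{-0.4}\chi^2).$$

By (9), (T2), and the Gaussian moment generating function,
$$\|\pi_{b_x+h,s}\|_L\le\pi_x\exp\Big(o(1)+\frac{CLj}{\sqrt d\,\beta^2}\Big)\le2\pi_x.$$
The variable $\chi^2$ is a chi-square variable with $d'$ degrees of freedom, multiplied by a factor at most $Cj/(d\beta^2)$. Since $8tL\le d$ and $jd^{-0.4}/\beta^2=o(1)$,
$$\|1+2\chi\|_{8tL}\le C\sqrt j/\beta,\qquad \|\exp(d^{-0.4}\chi^2)\|_{2L}\le2.$$
Independence and Cauchy–Schwarz now give
$$\|K_{b,s}\|_L\le(C\sqrt j/\beta)^{4t}\,\pi_x.\tag{10}$$

*Switching off the motifs that meet $S$.* Let $x^-$ be the resulting feature vector. At most $B^2j$ coordinates change, each by at most $B^2$. Apply (9) with $h=b_{x^-}-b_x$ and $\tilde s=s_{x^-}$. By (T3), the norm bound on the anchor matrix, and $\delta_i\le\beta\sqrt{L/r}$,
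$$\frac{|\langle z-b_x,h\rangle|}{\tilde s^2}\le CjL\sqrt{t/r},\qquad \frac{\|h\|^2}{\tilde s^2}\le\frac{CjL}{r}.$$
This is where anchor quality sets the exponent. Since $1/r\le t/r\le c_1$, we obtain
$$\pi_x\le d^{C\sqrt{c_1}\,j}\,\pi_{x^-}.\tag{11}$$

The vector $x^-$ is independent of the event $S\subseteq\operatorname{supp}x$. It is also independent of the event that no motif meeting $S$ fires. The latter has probability at least $1/2$, so $\bar\pi\ge\frac12\mathbb E\pi_{x^-}$. Hence
$$\mathbb E_x[\mathbf 1\{S\subseteq\operatorname{supp}x\}\,\pi_{x^-}]\le2\bar\pi\,\nu(S\subseteq\operatorname{supp}x).$$
Combine this with (10), (11), and Minkowski's inequality, and sum over $I$. This proves (8).

**Step 4: Concentration over the dictionary.**

Let $X$ be the size of the intersection of the supports of two independent copies $x,x'$. Then
$$\sum_{|S|=j}\nu(S\subseteq\operatorname{supp}x)^2=\mathbb E\binom Xj.$$
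Lemma E.3, (8), and $j^{4t}\le16^{tj}$ give
$$\|F-\mathbb EF\|_L^2\le(C/\beta)^{8t}\big(\mathbb E(1+M)^X-1\big),\qquad M=16^tL\,d^{C\sqrt{c_1}}.$$
Choose $c_1$ so small that
$$(1+M)^B\le d^{\kappa/5},\qquad (C/\beta)^{8t}\le\beta^{-10t}\le d^{5c_1}\le d^{\kappa/5}.$$

If $N'$ motifs fire in $x'$, at most $B^2N'$ motifs meet its support. Each of these fires in $x$ with probability at most $Bp$ and adds at most $B$ to $X$. With $\mu=B^3p(1+M)^B=o(1/k)$, it follows that
$$\mathbb E(1+M)^X\le\mathbb Ee^{\mu N'}\le e^{Ck\mu}\le1+Cd^{-4\kappa/5}.$$
For every label $J$, we conclude that
$$\|F-\mathbb EF\|_L\le d^{-\kappa/4}.\tag{12}$$

**Step 5: Construction of $Q$.**

Call $(W,J)$ *good* if $\Pr(\mathcal T\mid J)\ge1/2$ and $\|F-\mathbb EF\|\le d^{-\kappa/5}$. By (6), the first condition fails with probability at most $2d^{-6t}$.

For fixed $J$, (12) shows that the second condition fails for at most a $d^{-\kappa L/20}$ fraction of dictionaries. The joint law of $(W,J)$, restricted to $\mathcal T$, has density $F^{(0)}$ relative to the product of the marginals. Since $\|F^{(0)}\|_2\le2$, Cauchy–Schwarz bounds the joint probability of this failure and $\mathcal T$ by $2d^{-\kappa L/40}$.

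Let $\mathcal G$ be the event that $\mathcal T$ holds and $(W,J)$ is good. Since $t=o(L)$, we have $\Pr(\mathcal G^c)\le4d^{-6t}$. By Markov's inequality, with probability $1-o(1)$ over $W$,
$$\nu(\mathcal G^c\mid W)\le d^{-t}.\tag{13}$$

For good $(W,J)$, (7) shows that the law of $\theta$ given $W,J,\mathcal T$ satisfies the hypothesis of Lemma E.1 with $\varepsilon=3d^{-\kappa/5}$. Apply that lemma with $\eta=d^{-\kappa/6}$. Define $dQ/d\nu$ to be the resulting density on $\mathcal G$, and $1$ elsewhere.

This defines a probability law of distortion $\eta$. It preserves the joint law of $J$ and $\mathbf 1_{\mathcal G}$. The features outside $R$ remain independent of $Y$ and keep their base law. Given $J$ and $\mathcal G$, the direction $\theta$ is an exact $t$-design. The whole construction commutes with orthogonal maps that fix $\mathcal A$ pointwise.

**Step 6: The oracle.**

Generate the columns in $R$ as $OW'$, where $W'$ has their conditional law and $O$ is an independent Haar orthogonal map of $\mathcal A^\perp$. This does not change their distribution. Fix the anchors, the columns outside $R$, the learner's random bits, and a matrix $W'$ satisfying (13).

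For a query $\phi$, let $\phi_J(\theta)$ be the mean of $\phi(z+\varrho\theta+y')$ over the contribution $y'$ of the features outside $R$. Define
$$\bar\phi=\mathbb E[\mathsf U\phi_J\mid W'],$$
which does not depend on $O$. Apply Lemma E.2 at each good label and use (13):
$$\big(\mathbb E_O(\mathbb E_Q\phi-\bar\phi)^2\big)^{1/2}\le2d^{-t}+(2t/d')^{t/4}\le d^{-t/5}.$$

Set $\tau=d^{-t/10}$. The oracle answers $\bar\phi$ whenever this is within $\tau$ of the truth, and answers truthfully otherwise.

Consider the run in which every answer is $\bar\phi$. Its queries and output do not depend on $O$. By Chebyshev's inequality, each of its answers is invalid with probability at most $d^{-t/5}$. With at most $d^{t/10}$ queries, the actual run therefore equals this run with probability $1-o(1)$. Since $t\ge c_1r/2$, this covers the learners in the theorem.

**Step 7: An output independent of $O$ fails.**

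With probability $1-o(1)$, every column in $R$ has norm at most $2$, and its projection onto $\mathcal A$ has norm at most
$$2\delta_i+(\sqrt m+L)/\sqrt d\le2\delta_i+\tfrac12d^{-1/3}.$$
Its remaining part is uniformly rotated. That part has inner product larger than $\frac12d^{-1/3}$ in absolute value with a fixed unit vector with probability at most $2e^{-cd^{1/3}}$. A union bound over features and outputs proves part 1.

For part 2, let $k_1=\lfloor d/L^3\rfloor$, and let $\Pi$ range over the projections onto spans of at most $k_1$ outputs. Every admissible code has squared error at least $\|y\|^2-\max_\Pi\|\Pi y\|^2$.

There are at most $e^{2k_1L^2}$ such projections. Averaged over $O$, the direction $\theta$ is uniform and independent of $J$. Comparison with a Gaussian vector gives $\mathbb E\exp(d'\|\Pi\theta\|^2/4)\le2^{k_1/2}$ for each $\Pi$. Hence $\mathbb E\max_\Pi\|\Pi\theta\|^2\le C/L$.

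Here $R=[n]$, and $W'$ satisfies (W1)–(W3) with probability $1-o(1)$. So (2) gives
$$\mathbb E_O\mathbb E_Q\max_\Pi\|\Pi y\|^2\le2\mathbb E_Q\|z\|^2+\frac CL\,\mathbb E_Q\varrho^2\le Cm\beta^2+\frac{Ck}L=o(k).$$
Since $\mathbb E_Q\|y\|^2\ge ck$, Markov's inequality proves part 2. ∎
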